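\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Embedding a Model Can Beat Sampling from It:\\ Minimax Reinforcement Learning with Real Data\\ and a Wasserstein-Biased Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based reinforcement learning draws on imaginary data, which are plentiful but biased, and on real data, which are unbiased but scarce. We determine how much the two are worth together. Consider a discounted problem with horizon $H=1/(1-\gamma)\ge 2$, a finite metric state space, finitely many actions and a known Lipschitz reward. The learner holds a $K$-Lipschitz model, $K>1$, with Wasserstein bias at most $\epsilon$, and $m$ fresh real transitions per state-action pair. We prove that the minimax loss of the learned policy is
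\[
\sum_{t\ge0}\gamma^t\min\big\{HK^t\epsilon,\ \sqrt{H/m},\ 1\big\},
\]
up to a universal constant and the square root of a logarithm. When $\gamma K>1$, this can be polynomially smaller than the loss from either source alone. The rate is attained by embedding an explicit number of model steps in the policy update and learning only the remaining value from real data. In contrast, consider any method that fits a transition kernel to the model and the data without seeing the reward, and then plans exactly in that kernel. In the worst case, it improves on the better single source by at most a factor depending only on $H$. We also extend the upper bound to continuous spaces, as a reduction to any learner that uses real data only.
\end{abstract}

\section{Introduction}

A model of the dynamics can serve a reinforcement learning agent in two ways. The agent can \emph{sample} from it, pool the imaginary transitions with the real ones, and optimize the return that the pooled data predict \citep{sutton1990,kalweit2017,janner2019}. Or it can \emph{embed} the model in the Bellman equation that drives the policy update, and keep the real data for the critic \citep{heess2015,tan2020}. In both cases the difficulty is model bias, which unstable dynamics amplify at every step of a rollout.

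\citet{tan2020} identify the division of labor between real and imaginary data as a central issue, and they argue for embedding. In their experiments with the algorithm MEMB, imaginary data help the policy update and harm the critic. Their analysis measures the bias in Wasserstein distance, bounds the error of a $k$-step rollout under a contraction condition, and suggests that some rollout length is best. However, it involves neither the number of real samples nor a lower bound, and it does not distinguish embedding from sampling. Three questions remain. What is the best policy one can learn from a biased model and limited real data? How long should the rollout be? Is embedding ever provably better than sampling?

We answer these questions for finite metric state spaces and finite action sets, with a known Lipschitz reward, $\gamma\ge1/2$, and $m$ real transitions per state-action pair. Let $\epsilon$ be the model bias and $K>1$ the Lipschitz constant of the model. Put $H=1/(1-\gamma)$ and $\tau=\min\{1,\sqrt{H/m}\}$. The answer is simplest to read when $\gamma K>1$ and $H\epsilon\le\tau$. With $\beta=\log(1/\gamma)/\log K\in(0,1)$, the worst-case losses are as follows, up to logarithms and factors depending only on $\beta$.

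\begin{center}
\begin{tabular}{ll}
\toprule
Information and method & Loss divided by $H$\\
\midrule
Model only, best method & $(H\epsilon)^\beta$\\
Real data only, best method & $\tau$\\
Both, planning in any reward-blind mixture & at least $\min\{(H\epsilon)^\beta,\tau\}$\\
Both, best method & $(H\epsilon)^\beta\,\tau^{1-\beta}$\\
\bottomrule
\end{tabular}
\end{center}

If each source alone gives relative loss $\tau$, then mixing them still gives $\tau$, while the best method gives $\tau^{2-\beta}$. The best rate is attained by an algorithm that we call residual model embedding (RME). It differs from MEMB in three ways.
\begin{itemize}
\item RME applies the model only to the $k$-step part of the value. The critic learns the rest from real transitions and is never evaluated at an imaginary state. This matters: a lookahead that feeds imaginary states to the full critic can be no better than the model alone, even when the critic is exact (Appendix \ref{app:ablation}).
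\item Its guarantee needs no contraction, and no continuity of the policy or of the true dynamics.
\item Its rollout length is explicit, $k^*=\lceil\log_K(\tau/(H\epsilon))\rceil$ when $H\epsilon\le\tau$, and is justified by a lower bound for all algorithms.
\end{itemize}

\textbf{Contributions:} Our two main results concern the finite setting above. Theorem \ref{thm:minimax} gives the minimax loss, simultaneously in $\epsilon$, $m$, $K$ and $\gamma$, up to a logarithmic factor. Theorem \ref{thm:barrier} is a barrier for methods that maximize a surrogate return built without seeing the reward. It covers every surrogate that is convex in the reward and exact on self-loops, and, with a further factor $H^{-3}$, every fitted transition kernel. For fixed $\gamma$ and $K>1/\gamma$, it follows that on a family of hard instances RME does better with $O(\log m)$ real transitions per pair than these methods do with $m$ (Corollary \ref{cor:separation}). We also give a reduction for continuous spaces (Theorem \ref{thm:general}) and, when $m$ exceeds $H$ by a logarithmic factor, a rule that selects $k$ without knowing $\epsilon$ or $K$ (Theorem \ref{thm:adaptive}).

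\textbf{Related work:} The closest results study an approximate model whose error is measured in total variation. There, the model does not reduce the worst-case number of real samples needed to improve on it \citep{feng2019,qu2024}. Appendix \ref{app:related} compares our results with these and with other Wasserstein analyses, and credits the techniques that we borrow.

\section{Preliminaries}

We first fix the decision problem and the information given to the learner. We then define the class of methods with which embedding will be compared.

\subsection{MDP}

The state space $(\cS,d)$ and the action space $\cA$ are compact metric spaces. The true transition kernel is $p$, the reward is $r:\cS\times\cA\to[0,1]$, and the discount factor is $\gamma\in[1/2,1)$. For a bounded reward $\rho$ and a possibly history-dependent policy $\pi$, let
\[
V^\pi_\rho(s)=\mathbb{E}_{\pi,p}\Big[\sum_{t\ge0}\gamma^t\rho(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad V^*_\rho=\sup_\pi V^\pi_\rho .
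\]
These values always refer to the true kernel. We measure a policy by
\[
\gap(\pi,s;\rho)=V^*_\rho(s)-V^\pi_\rho(s),\qquad \Loss(\pi)=\sup_s\gap(\pi,s;r).
\]

\subsection{Real and Imaginary Data}

The learner knows $r$ and holds a model $\hat p$. Imaginary data are free, so expectations under $\hat p$ can be computed exactly. We take $r$ and $\hat p$ to be continuous on $\cS\times\cA$, so that measurable greedy policies exist. Let $W$ denote the Wasserstein-1 distance on $(\cS,d)$.

\begin{assumption}\label{ass:main}
There are $K>1$ and $\epsilon\in(0,1]$ such that, for all $s,s',a$,
\begin{gather*}
|r(s,a)-r(s',a)|\le d(s,s'),\qquad W\big(\hat p(\cdot|s,a),\hat p(\cdot|s',a)\big)\le K\,d(s,s'),\\
W\big(p(\cdot|s,a),\hat p(\cdot|s,a)\big)\le\epsilon .
\end{gather*}
\end{assumption}

The instances in our lower bounds satisfy more. For each action, both $p$ and $\hat p$ are mixtures of $K$-Lipschitz maps with state-independent weights. This is the Lipschitz model class of \citet{asadi2018}, which \citet{tan2020} also adopt.

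In the \emph{finite setting}, $\cS$ and $\cA$ are finite, and the learner receives $m\ge0$ independent draws from $p(\cdot|s,a)$ for every pair $(s,a)$. The model is fixed before these draws. We write $p_m$ for their empirical kernel, and set
\[
\tau_m=\min\{1,\sqrt{H/m}\},\qquad \iota=\log\frac{4|\cS||\cA|(m+1)}{\delta},
\]
where $\tau_0=1$ and $\delta\in(0,1)$ is a failure probability.

\subsection{Surrogate-Return Methods}

An idealized Dyna-style method first turns its data into a simulator and then maximizes the simulated return. The next definition keeps only one property of such a return, its convexity in the reward.

\begin{definition}\label{def:surrogate}
Fix a start state $s_0$ in the finite setting. A \emph{surrogate-return method} first sees all of the learner's information except the reward. For every deterministic stationary policy $\pi$ it builds, possibly at random, a score $J(\pi,r)$ that is a convex function of the vector $(r(s,\pi(s)))_{s\in\cS}$. It then sees $r$ and returns any maximizer of $J(\cdot,r)$.
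\begin{itemize}
\item The method is \emph{faithful} if $J(\pi,r)=H\,r(s_0,\pi(s_0))$ whenever the pair $(s_0,\pi(s_0))$ returns to $s_0$ surely in the model and in all of its real samples.
\item The method is \emph{Markov} if it builds a kernel $q$ on $\cS$, in any way, and $J(\pi,r)$ is the discounted return of $\pi$ from $s_0$ under $q$.
\end{itemize}
\end{definition}

Planning in a mixture $w\hat p+(1-w)p_m$ is both faithful and Markov, even if the weights depend on the pair and on the data. Planning in any refitted or corrected kernel is Markov, provided that the fit ignores the reward. Faithful scores may also come from ensembles, history-dependent simulators or signed linear estimators, and may include reward-independent penalties.

\textbf{Notation:} For a kernel $q$ we write $qf(s,a)=\int f\,dq(\cdot|s,a)$. Norms are supremum norms, and $f_+,f_-$ are the positive and negative parts of $f$. Put $\lambda_k=\sum_{t<k}(\gamma K)^t$, and for $\tau>0$ define
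\begin{equation}\label{eq:Phi}
\Phi(\epsilon,\tau)=\sum_{t\ge0}\gamma^t\min\{HK^t\epsilon,\tau\}=\min_{k\ge0}\big\{H\epsilon\lambda_k+\gamma^kH\tau\big\}.
\end{equation}
The minimum is attained at $k^*(\tau)=\min\{k\ge0:HK^k\epsilon\ge\tau\}$. If $\gamma K>1$ and $H\epsilon\le\tau$, Appendix \ref{app:derivation} shows that
\begin{equation}\label{eq:product}
\frac12\le\frac{\Phi(\epsilon,\tau)}{H(H\epsilon)^\beta\tau^{1-\beta}}\le\frac{3}{1-\beta},\qquad \beta=\frac{\log(1/\gamma)}{\log K}.
\end{equation}

\section{RME}

The value of the first $k$ steps is large but varies slowly with the state, so a Wasserstein-accurate model predicts it well. The value of the later steps may be very rough, but it is small, so a few real samples estimate it well. RME gives each part to the source that suits it.

\subsection{Model Rollout}

We run $k$ steps of value iteration in the model:
\begin{equation}\label{eq:U}
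U_0=0,\qquad U_{j+1}(s)=\max_a\big[r(s,a)+\gamma\hat pU_j(s,a)\big].
\end{equation}
We then embed the model in a residual reward,
\begin{equation}\label{eq:rk}
r_k(s,a)=r(s,a)+\gamma\hat pU_k(s,a)-U_k(s).
\end{equation}
This is potential-based shaping \citep{ng1999}, except that the next-state potential is averaged under the model. Averaging it under $p_m$ would leave the empirically optimal policy unchanged.

\subsection{Value Function Learning}

The critic $Y_k$ is trained on real transitions only. It solves
\begin{equation}\label{eq:Y}
Y_k(s)=\max_a\big[r_k(s,a)+\gamma p_mY_k(s,a)\big].
\end{equation}
If $m<H\iota$, we discard the real data and set $Y_k=0$.

\subsection{Policy Learning}

The policy looks one step ahead, using the model for $U_k$ and the real data for $Y_k$:
\begin{equation}\label{eq:pi}
\pi_k(s)\in\arg\max_a\big[r(s,a)+\gamma\hat pU_k(s,a)+\gamma p_mY_k(s,a)\big].
\end{equation}
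Since $U_k$ depends nonlinearly on $r$, this rule is not subject to the convexity restriction in Definition \ref{def:surrogate}.

\subsection{RME Algorithm}\label{sec:algorithm}

\begin{algorithm}[h]
\caption{RME}\label{alg:RME}
\begin{algorithmic}
\STATE \textbf{Inputs}: reward $r$, model $\hat p$, real transitions, rollout length $k$
\STATE \textbf{1. Roll out the model.} Compute $U_k$ by \eqref{eq:U} and $r_k$ by \eqref{eq:rk}.
\STATE \textbf{2. Train the critic.} Solve \eqref{eq:Y} if $m\ge H\iota$, and otherwise set $Y_k=0$.
\STATE \textbf{3. Update the actor.} Return $\pi_k$ from \eqref{eq:pi}.
\end{algorithmic}
\end{algorithm}

When $\epsilon$ and $K$ are known, we run Algorithm \ref{alg:RME} with $k=k^*(\tau_m)$. Otherwise we choose $k\in\{0,\dots,N\}$ by a rule in the style of \citet{lepski1991}, using a second, independent batch of $m$ transitions per pair. Put
\[
\iota_N=\log\frac{16(N+1)^2|\cS||\cA|(m+1)}{\delta},\qquad w_j=16\gamma^jH\sqrt{H\iota_N/m}.
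\]
Let $\hat V_{jk}$ be the value of $\pi_k$ for the reward $r_j$ under the empirical kernel of the second batch. Call $k$ \emph{accepted} if
\begin{equation}\label{eq:accept}
\hat V_{jk}(s)\ge Y_j(s)-9w_j\qquad\text{for all } s \text{ and all } j\le k .
\end{equation}
Let $\hat k$ be the largest accepted $k$, or $0$ if there is none.

\section{Theoretical Analysis}

We begin with a general result, valid in continuous spaces and for any way of collecting real data. We then give the sharp rate in the finite setting, and finally compare embedding with sampling. All proofs are in Appendix \ref{app:proof}.

Let $B=\gamma^kH$ and $\bar r_k=(B+\max\{r_k,-B\})/(2B)$. Given a policy $\pi$, let $\pi^\sharp$ follow $\pi$ until $\pi$ first proposes an action with $r_k<-B$. From that step on, $\pi^\sharp$ plays a maximizer of $r_k(s,\cdot)$. Both constructions use only $r$ and $\hat p$.

\begin{theorem}\label{thm:general}
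Under Assumption \ref{ass:main}, the reward $\bar r_k$ takes values in $[0,1]$, and for every $k$, every policy $\pi$ and every state $s$,
\[
\gap(\pi^\sharp,s;r)\le 2H\epsilon\lambda_k+2\gamma^kH\,\gap(\pi,s;\bar r_k).
\]
\end{theorem}

Suppose that some learner, online or offline, returns a policy with gap at most $\eta$ for any given reward in $[0,1]$. Running it on $\bar r_k$ with $k=k^*(\eta)$ yields a policy with gap at most $2\Phi(\epsilon,\eta)$, on the same budget of real data. For fixed $\gamma$ and $K>1/\gamma$, and $H\epsilon\le\eta$, this is $O(\epsilon^\beta\eta^{1-\beta})$. In the finite setting, the critic \eqref{eq:Y} saves a factor $H$ in the second term, and the resulting bound is tight.

\begin{theorem}\label{thm:minimax}
Let $\gamma\in[1/2,1)$, $K>1$, $\epsilon\in(0,1]$ and $m\ge0$, and consider the finite setting.

(a) Under Assumption \ref{ass:main}, for each $k$, with probability at least $1-\delta$,
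\begin{equation}\label{eq:upper}
\Loss(\pi_k)\le 2H\epsilon\lambda_k+32\gamma^kH\tau_m\sqrt\iota .
\end{equation}
For $k=k^*(\tau_m)$, the right side is at most $32\sqrt\iota\,\Phi(\epsilon,\tau_m)$.

(b) For every algorithm that returns a stationary, possibly randomized policy $\hat\pi$, there is an instance satisfying Assumption \ref{ass:main}, with two actions and at most $3+\log_K(1/\epsilon)$ states, on which
\[
\Loss(\hat\pi)\ge\Phi(\epsilon,\tau_m)/51\quad\text{with probability at least }1/4 .
\]
\end{theorem}

In \eqref{eq:Phi}, each future step is charged the smaller of two errors: the compounded model bias $HK^t\epsilon$ and the sampling error $\tau_m$. The best rollout ends where they cross. The case $m=0$ identifies $\Phi(\epsilon,1)$ as the minimax loss of the model alone. The case $\epsilon=1$ recovers the rate $H\tau_m$ for real data alone \citep{azar2013}.

If $1<K<1/\gamma$, then $\Phi(\epsilon,\tau)\ge\min\{H\epsilon,\tau\}$ and $\Phi(\epsilon,1)\le H\epsilon/(1-\gamma K)$. Combining the sources then gains at most a factor depending on $\gamma$ and $K$. If $K>1/\gamma$, the gain can be polynomial, by \eqref{eq:product}. The next theorem shows that surrogate returns do not obtain this gain.

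\begin{theorem}\label{thm:barrier}
Let $\gamma\in[1/2,1)$, $K>1$, $\epsilon\in(0,1]$ and $m\ge0$, and put
\[
\Lambda=2^{-15}\min\{\Phi(\epsilon,1),\,H\tau_m\}.
\]
There is a family of finite instances satisfying Assumption \ref{ass:main}, with $|\cS||\cA|$ polynomial in $m$, $1/\epsilon$ and $1/\log K$, such that the following holds. For every faithful surrogate-return method, on some instance of the family, the returned policy satisfies
\[
\gap(\hat\pi,s_0;r)\ge\Lambda\quad\text{with probability at least }1/6 .
\]
For every Markov surrogate-return method, the same holds with $\Lambda/H^3$ in place of $\Lambda$.
\end{theorem}

The obstruction is not a lack of information, since RME uses the same model and the same samples. The proof builds three environments that produce identical data, where the reward of the first is, apart from one entry, the average of the other two. By convexity, a surrogate that decides correctly in the last two must err in the first.

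\begin{corollary}\label{cor:separation}
Fix $\gamma\in[1/2,1)$, $K>1/\gamma$ and $\delta$. There is $c>0$ such that, for all large $m$, some family of instances of size polynomial in $m$, satisfying Assumption \ref{ass:main} with $\epsilon=\tau_m^{1/\beta}/H$, has these properties.
\begin{itemize}
\item[(i)] Every faithful or Markov surrogate-return method with $m$ transitions per pair has loss at least $c/\sqrt m$, with probability at least $1/6$, on some instance.
\item[(ii)] With the same data, RME has loss $O(m^{-1+\beta/2}\sqrt{\log m})$.
\item[(iii)] With only $O(\log m)$ transitions per pair, RME has loss at most $c/(2\sqrt m)$.
\end{itemize}
Parts (ii) and (iii) hold for suitable rollout lengths, on every instance, with probability at least $1-\delta$.
\end{corollary}

The bias $\epsilon$ is rarely known. Our last theorem shows that it need not be. Define the actual error of the model on its own value functions,
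\[
b_k=H\max_{j\le k}\|(p-\hat p)U_j\| .
\]

\begin{theorem}\label{thm:adaptive}
In the finite setting, let $\hat p$ be any kernel and let $m\ge2^{15}H\iota_N$. With probability at least $1-\delta$, the rule of Section \ref{sec:algorithm} satisfies
\[
\Loss(\pi_{\hat k})\le 28\min_{k\le N}(b_k+w_k).
\]
Under Assumption \ref{ass:main}, the right side is at most $448\sqrt{\iota_N}\,\big(\Phi(\epsilon,\tau_m)+\gamma^NH\tau_m\big)$.
\end{theorem}

The term $\gamma^NH\tau_m$ is cheap to remove, since $N$ enters $\iota_N$ only logarithmically. Because $b_0=0$, even an arbitrarily wrong model leaves the real-data rate intact, up to a logarithmic factor.

These results have limits. They assume a known reward and exact model expectations, and Assumption \ref{ass:main} bounds the bias uniformly. We do not treat entropy regularization, gradient-based optimization or function approximation. Tightness is proved only in the finite setting. Theorem \ref{thm:barrier} does not cover reward-aware model fitting, or robust planning, whose score is concave in the reward.

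\clearpage
\appendix

\section{Related work}\label{app:related}

Wasserstein analyses of model bias usually work in a regime where the value function is Lipschitz. They either impose a contraction condition \citep{asadi2018,tan2020,zhou2024,timor2026} or assume this regularity directly \citep{feinberg2018,dann2026}. Outside that regime the value function is known to be H\"older continuous, with an exponent governed by $\log(1/\gamma)/\log K$ \citep{maran2023}. Thus the exponent $\beta$ is not new, and neither is the idea that an inaccurate model calls for a shorter planning horizon \citep{jiang2015}. To our knowledge, the joint rate in $\epsilon$ and $m$, its sharp dependence on the horizon, and Theorem \ref{thm:barrier} are new.

For a model that is accurate in total variation, \citet{feng2019} show that the gain comes from eliminating actions and disappears in the worst case. \citet{qu2024} prove a worst-case impossibility result for data from shifted dynamics, and \citet{wu2026} give regret lower bounds in a related tabular setting. This is consistent with our formula. Total variation is the Wasserstein distance of the discrete metric, under which every kernel is $1$-Lipschitz, and $\Phi(\epsilon,\tau)\to\min\{H^2\epsilon,H\tau\}$ as $K\downarrow1$. \citet{hemo2026} use a simulator as a control variate. Their gradient estimator stays unbiased and does not reduce the noise of the real next state, whereas RME accepts a controlled bias to reduce that noise. Value-aware model learning and correction \citep{farahmand2017,rakhsha2023} let the model depend on value functions. Theorem \ref{thm:barrier} gives a minimax reason for such dependence.

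RME combines several known ideas. Shaping with a prior value function appears in \citet{ng1999} and \citet{cheng2021}. Estimating a large reference term and a small correction from different samples underlies multilevel Monte Carlo \citep{giles2008} and variance-reduced value iteration \citep{sidford2018}. \citet{kalweit2019} split a model-free critic into a truncated part and a shifted part. In Lemma \ref{lem:critic} we use the total-variance argument of \citet{azar2013}, the leave-one-out construction of \citet{agarwal2020}, and a self-bounding step as in \citet{li2024}. For rewards in $[0,1]$, the conclusion of that lemma is known up to logarithms \citep{zurek2025}. We include a proof because residual rewards can be very negative. The test in Theorem \ref{thm:minimax}(b) follows \citet{azar2013}, with an unstable chain attached. The convexity used in Theorem \ref{thm:barrier} is related to the fact that the rewards making a given policy optimal form a convex set \citep{ng2000}.

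\section{Ablation Study}\label{app:ablation}

We examine, in theory, what happens when the split of the value function is removed. The policy update of MEMB, like value expansion \citep{feinberg2018}, rolls out the model and evaluates the whole critic at the last imaginary state. We give this scheme the exact critic $V^*_r$ and omit the entropy term. Write $\hat Tf(s)=\max_a[r+\gamma\hat pf](s,a)$.

\begin{proposition}\label{prop:lookahead}
For all $\gamma\in[1/2,1)$, $K>1$ and $\epsilon\in(0,1]$, there is a finite instance satisfying Assumption \ref{ass:main} on which, for every $k\ge1$, any policy that is greedy for $r+\gamma\hat p\,\hat T^{k-1}V^*_r$ has loss at least $\Phi(\epsilon,1)/27$.
\end{proposition}

Hence a perfect critic does not improve the worst-case rate of this lookahead over that of the model alone. The proof follows that of Theorem \ref{thm:minimax} below.

\section{Proof}\label{app:proof}

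We first prove three lemmas and describe a chain used in all the lower bounds. The first lemma relates the residual reward to the original one.

\begin{lemma}\label{lem:residual}
For every $k\ge0$, every policy $\pi$ and every state $s$:
\begin{itemize}
\item[(a)] $0\le\max_ar_k(s,a)\le\gamma^k$;
\item[(b)] $|\gap(\pi,s;r)-\gap(\pi,s;r_k)|\le2b_k$;
\item[(c)] under Assumption \ref{ass:main}, $b_k\le H\epsilon\lambda_k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\max_ar_k=U_{k+1}-U_k$ and $0\le U_1-U_0\le1$. The operator $\hat T$ is monotone and is a $\gamma$-contraction, so the claim follows by induction.

(b) Telescoping along a true trajectory gives
\[
V^\pi_r(s)-U_k(s)=\mathbb{E}\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)+\gamma pU_k(s_t,a_t)-U_k(s_t)\big].
\]
The bracket equals $r_k+\gamma(p-\hat p)U_k$ at $(s_t,a_t)$. Hence $|V_r^\pi-U_k-V^\pi_{r_k}|\le b_k$ for every $\pi$. Taking suprema over $\pi$ gives the same bound for the optimal values. Subtracting proves (b).

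(c) If $f$ is $\lambda$-Lipschitz, then $|\int f\,d\mu-\int f\,d\mu'|\le\lambda W(\mu,\mu')$. So if $U_j$ is $\lambda_j$-Lipschitz, then $U_{j+1}$ is Lipschitz with constant $1+\gamma K\lambda_j=\lambda_{j+1}$. By induction from $\lambda_0=0$, we get $\|(p-\hat p)U_j\|\le\epsilon\lambda_j$ for all $j$.
\end{proof}

The second lemma controls the critic. It needs no lower bound on the rewards of bad actions.

\begin{lemma}\label{lem:critic}
Consider a finite MDP with $n$ state-action pairs. Let $\rho$ be a reward, independent of the samples, with $0\le\max_a\rho(s,a)\le1$ for all $s$. Let $\iota\ge1$ be any number with $m\ge H\iota$. Let $Y$ solve $Y=\max_a[\rho+\gamma p_mY]$, and let $\hat\pi$ be a deterministic policy attaining the maximum. With probability at least $1-2n(m+1)e^{-\iota}$,
\[
\max\big\{\|Y-V^*_\rho\|,\ \|Y-V^{\hat\pi}_\rho\|\big\}\le16H\sqrt{H\iota/m}.
\]
\end{lemma}

\begin{proof}
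The true and empirical Bellman operators map $[0,H]^{\cS}$ into itself. So $Y$ and $V^*_\rho$ lie in this set.

\emph{Step 1: concentration.} For $s\in\cS$ and $u\in[0,H]$, consider the operator that sets coordinate $s$ to $u$ and applies the empirical Bellman update at all other states. Let $Y^{s,u}\in[0,H]^{\cS}$ be its fixed point. It is independent of the samples drawn at $s$. By contraction, $\|Y^{s,u}-Y^{s,u'}\|\le|u-u'|$ and $Y^{s,Y(s)}=Y$.

Apply Bernstein's inequality to $f=Y^{s,u}$ at each pair $(s,a)$ and each $u\in\{0,H/m,\dots,H\}$. With the stated probability, in all these cases
\[
|(p_m-p)f(s,a)|\le\sqrt{2\iota\Var_{p(\cdot|s,a)}(f)/m}+2H\iota/(3m).
\]
Choose the grid point $u$ nearest to $Y(s)$, so that $\|f-Y\|\le H/(2m)$. Replacing $f$ by $Y$ changes the left side by at most $H/m$, and the standard deviation by at most $H/(2m)$. Thus $\zeta=(p_m-p)Y$ satisfies
\begin{equation}\label{eq:bernstein}
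|\zeta(s,a)|\le\sqrt{2\iota\Var_{p(\cdot|s,a)}(Y)/m}+3H\iota/m\qquad\text{for all }(s,a).
\end{equation}

\emph{Step 2: error propagation.} Let $\pi$ be either $\hat\pi$ or a deterministic optimal policy $\pi^*$ for $\rho$. Let $P$ be its true transition matrix, and let $\rho^\pi,\zeta^\pi$ be the restrictions of $\rho,\zeta$ to its actions. Define
\[
G=\sum_{t\ge0}\gamma^tP^t,\qquad g=Y-\gamma PY,\qquad E_\pi=\gamma\big\|G|\zeta^\pi|\big\| .
\]
Then $Gg=Y$. The equation for $Y$ gives $g\ge\rho^\pi+\gamma\zeta^\pi$, with equality for $\hat\pi$. Applying $G$ yields $\|Y-V_\rho^{\hat\pi}\|\le E_{\hat\pi}$ and $Y\ge V^*_\rho-E_{\pi^*}$. Also $Y\le V_\rho^{\hat\pi}+E_{\hat\pi}\le V^*_\rho+E_{\hat\pi}$. It therefore suffices to bound $E_\pi$ for both policies.

We claim that $Gg_+\le2H+E_\pi$ for both. For $\hat\pi$, this follows from $g_+\le1+\gamma|\zeta^\pi|$. For $\pi^*$, we have $g_-\le\rho^\pi_-+\gamma|\zeta^\pi|$ and $G\rho^\pi_-=G\rho^\pi_+-V^*_\rho\le H$. Hence $Gg_+=Y+Gg_-\le2H+E_\pi$.

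\emph{Step 3: total variance.} Let $v=P(Y^2)-(PY)^2$. Then
\[
\gamma^2v\le\gamma P(Y^2)-Y^2+g\,(Y+\gamma PY)\le-(I-\gamma P)(Y^2)+2Hg_+ .
\]
Applying $G$ gives $\gamma^2Gv\le2H(2H+E_\pi)$. The rows of $G$ sum to $H$, so Cauchy--Schwarz gives $\gamma G\sqrt v\le H\sqrt{2(2H+E_\pi)}$. Put $x=\sqrt{H\iota/m}\le1$ and $y=E_\pi/H$. By \eqref{eq:bernstein},
\[
y\le2x\sqrt{2+y}+3x^2\le2\sqrt2\,x+y/2+5x^2 .
\]
Therefore $y\le4\sqrt2\,x+10x^2\le16x$.
\end{proof}

The third lemma provides a distribution whose shift by one is hard to detect.

\begin{lemma}\label{lem:shift}
Let $L\ge2$ be even, and let $\mu(\ell)$ be proportional to $\min\{\ell,L-\ell\}^2$ on $\{1,\dots,L-1\}$. Let $\mu_+$ be the law of $\ell+1$ for $\ell\sim\mu$. Then $\mathrm{TV}(\mu^{\otimes n},\mu_+^{\otimes n})\le\sqrt{12n}/L$.
\end{lemma}

\begin{proof}
The normalizing constant is $Z=L^3/12+L/6$. Hence $\sum_\ell(\sqrt{\mu(\ell)}-\sqrt{\mu_+(\ell)})^2=L/Z\le12/L^2$. This squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance.
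\end{proof}

\textbf{The unstable chain.} For $u_0\in(0,1]$, let
\[
F(u)=\min\{1,Ku\},\qquad \cU=\{0\}\cup\{F^t(u_0):t\ge0\},\qquad \omega=\sum_{t\ge0}\gamma^t\min\{1,K^tu_0\}.
\]
We give $\cU$ the metric $|u-u'|$. The point $0$ is an unstable equilibrium of the $K$-Lipschitz map $F$. With reward $1-u$, the return is $H$ from $0$ and $H-\omega$ from $u_0$. For $\tau\in(0,1]$,
\begin{equation}\label{eq:omega}
u_0=\min\{1,H\epsilon/\tau\}\quad\Longrightarrow\quad \tau\omega=\Phi(\epsilon,\tau)\ \text{ and }\ |\cU|\le3+\log_K(1/\epsilon).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\tilde r=\max\{r_k,-B\}$. By Lemma \ref{lem:residual}(a), $-B\le\tilde r\le\gamma^k\le B$, so $\bar r_k\in[0,1]$.

Couple $\pi$ and $\pi^\sharp$ until the switch. Before it, $\tilde r=r_k$ along the common trajectory. From the switch on, the discounted $\tilde r$-return of $\pi$ is at most $-B+\gamma B\le0$. The $r_k$-return of $\pi^\sharp$ from the switch on is nonnegative, by Lemma \ref{lem:residual}(a). Hence $V^{\pi^\sharp}_{r_k}\ge V^\pi_{\tilde r}$. Since also $V^*_{r_k}\le V^*_{\tilde r}$,
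\[
\gap(\pi^\sharp,s;r_k)\le\gap(\pi,s;\tilde r)=2B\,\gap(\pi,s;\bar r_k).
\]
Parts (b) and (c) of Lemma \ref{lem:residual} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
(a) By Lemma \ref{lem:residual}, it suffices to show that $\gap(\pi_k,s;r_k)\le32\gamma^kH\tau_m\sqrt\iota$ for all $s$. The rule \eqref{eq:pi} is greedy for $r_k+\gamma p_mY_k$. If $m\ge H\iota$, the bound follows from Lemma \ref{lem:critic} with $\rho=\gamma^{-k}r_k$. If $m<H\iota$, then $\pi_k$ is greedy for $r_k$. In that case $V^{\pi_k}_{r_k}\ge0$ and $V^*_{r_k}\le\gamma^kH$, while $\tau_m\sqrt\iota\ge1$. The final claim follows from \eqref{eq:Phi}.

(b) Write $\tau=\tau_m$ and take $u_0$ as in \eqref{eq:omega}. Let $\cS=\cU$, $\cA=\{1,2\}$ and $r(u,a)=1-u$. Every state $u>0$ moves to $F(u)$. Under action $a$, the state $0$ moves to $u_0$ with probability $x_a/H$ and otherwise stays. This kernel is a mixture of the $K$-Lipschitz maps $F$ and $\max\{u_0,F\}$.

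The model has $x_1=x_2=1$. In environment $i\in\{1,2\}$, we set $x_i=1+\tau/4$ and leave the other parameter at $1$. The model bias is $\tau u_0/(4H)\le\epsilon$.

Suppose that a stationary policy leaves $0$ with probability $x/H$. Its value at $0$ is $H-C(x)$, where $C=\gamma[(x/H)\omega+(1-x/H)C]$. Thus
\begin{equation}\label{eq:cost}
C(x)=\frac{\omega\gamma x}{1+\gamma x},\qquad C(x)-C(1)\ge\frac{\omega(x-1)}{3(1+x)}\quad\text{for }x\ge1,
\end{equation}
where we used $\gamma/(1+\gamma)\ge1/3$. In environment $i$, a policy that plays $i$ at $0$ with probability at least $1/2$ has $x\ge1+\tau/8$. Its loss is then at least $\omega\tau/51=\Phi(\epsilon,\tau)/51$.

Let $\mathbb{P}_i$ be the law of the data in environment $i$, and $\mathbb{P}_0$ the law of data drawn from the model. Bounding the Bernoulli KL divergence by the $\chi^2$ divergence and using $m\tau^2\le H$,
\[
\mathrm{KL}(\mathbb{P}_i\|\mathbb{P}_0)\le m\,\frac{(\tau/(4H))^2}{\gamma/H}\le\frac18 .
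\]
Pinsker's inequality gives $\mathrm{TV}(\mathbb{P}_i,\mathbb{P}_0)\le1/4$, so $\mathrm{TV}(\mathbb{P}_1,\mathbb{P}_2)\le1/2$. For the event $A=\{\hat\pi(1|0)\ge1/2\}$ we get $\mathbb{P}_1(A)+\mathbb{P}_2(A^c)\ge1/2$. One of the two terms is at least $1/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lookahead}]
Use the preceding construction with $\tau=1$. Let $p$ be environment $1$ and let $\hat p$ be environment $2$. The bias is $u_0/(4H)\le\epsilon$.

Put $f_j=\hat T^jV^*_r$. The two kernels agree on the closed set of states $u>0$, so $f_j(u_0)=H-\omega$ for all $j$. We have $f_0(0)=H-C(1)>H-\omega$. Inductively, $f_{j+1}(0)\ge1+\gamma(H-\omega)>H-\omega$. So at $0$ the lookahead strictly prefers the action that the model considers less likely to leave, which is action $1$. By \eqref{eq:cost}, its loss is at least $C(5/4)-C(1)\ge\omega/27=\Phi(\epsilon,1)/27$.
\end{proof}

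\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Write $\tau=\tau_m$. Take $u_0=\min\{1,H\epsilon\}$, so that $\omega=\Phi(\epsilon,1)$ by \eqref{eq:omega}. Set
\[
L=2\Big\lceil\frac{18}{\tau}\Big\rceil,\quad g=\min\Big\{\frac\omega2,\frac H{2L}\Big\},\quad M=\Big\lceil\frac{100H^2}{g^2}\Big\rceil,\quad \kappa=\frac{\gamma^3}{1+\gamma},\quad \Delta=\frac{\kappa g}{12}.
\]
Since $L\le38/\tau$ and $\kappa\ge1/12$, we have $\Delta\ge\min\{\omega,H\tau\}/(76\cdot144)\ge2\Lambda$.

In the instances below, the agent either stays at $s_0$ for a fixed reward, or leaves for one of $M$ sites chosen at random. At a site it selects an unstable equilibrium to balance on. In reality one pair of these choices starts slightly off balance, and the model does not say which.

\emph{Step 1: states and kernels.} The actions are the pairs $(j,b)\in\{1,\dots,L\}\times\{\pm1\}$. Fix one of them and call it $a_0$. The states form the following blocks, for $1\le i\le M$ and $a\in\cA$:
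\begin{itemize}
\item the singletons $\{s_0\}$ and $\{s_1\}$;
\item $\{x(i,\sigma):0\le\sigma\le L\}$, with distinct points at distance $u_0$;
\item $\{y(i,a,u):u\in\cU\}$, with the metric of $\cU$.
\end{itemize}
States in different blocks are at distance $1$. Given labels $\sigma_1,\dots,\sigma_M$, the transitions are as follows.
\begin{itemize}
\item At $s_0$, action $a_0$ stays at $s_0$. Every other action moves to $s_1$.
\item At $s_1$, action $a_0$ stays with probability $\gamma$, and otherwise moves to $x(i,\sigma_i)$ with $i$ uniform. Every other action stays at $s_1$.
\item At $x(i,\sigma)$, action $a=(j,b)$ moves to $y(i,a,u_0\one\{j=\sigma\})$.
\item At $y(i,a,u)$, every action moves to $y(i,a,F(u))$.
\end{itemize}
The model $\hat p$ has $\sigma_i=0$ for all $i$. Its bias is at most $(1-\gamma)u_0\le\epsilon$. The space has diameter $1$, so Lipschitz conditions need checking only within blocks. There the transitions are deterministic and $K$-Lipschitz. Since $\omega\ge Hu_0\ge H\epsilon$, we have $H/g\le\max\{2/\epsilon,2L\}$, which gives the claimed size.

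\emph{Step 2: rewards.} We describe $\rho=2r-1\in[-1,1]$. Gaps for $r$ are half of those for $\rho$. Put $h_j=\frac12+\frac j{2L}$, and let $\bar h$ be the mean of $h_\ell$ under the law $\mu$ of Lemma \ref{lem:shift}. For $\theta\in\{0,1\}$, levels $\ell_i\in\{1,\dots,L-1+\theta\}$ and signs $\xi_{ij}\in\{\pm1\}$, define the instance $\cE_\theta(\ell,\xi)$ by
\begin{gather*}
\sigma_i=\ell_i+1-\theta,\qquad \rho(s_0,a_0)=\kappa\Big(\bar h-\frac{(1+\theta)g}{3H}\Big),\\
\rho\big(y(i,(j,b),u),\cdot\big)=b\,\xi_{ij}\,h_j\,\one\{j\le\ell_i\}\,(1-u),
\end{gather*}
and $\rho=0$ elsewhere. Then $r$ lies in $[0,1]$ and is $1$-Lipschitz in the state.

The optimal $\rho$-value at $x(i,\sigma_i)$ is $\gamma v_i$, where
\[
v_i=\max_{j\le\ell_i}h_j\big(H-\omega\one\{j=\sigma_i\}\big)\ge0 .
\]
If $\theta=0$, then $v_i=Hh_{\ell_i}$. If $\theta=1$, the choice $j=\ell_i$ loses at least $\omega/2$ and any smaller $j$ loses at least $H/(2L)$, so $v_i\le Hh_{\ell_i}-g$. Solving the Bellman equation at $s_1$ shows that the best value of leaving $s_0$ is $\kappa M^{-1}\sum_iv_i$. Staying forever is worth $\kappa(H\bar h-(1+\theta)g/3)$.

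Now draw the $\ell_i$ independently from $\mu$, and the signs independently and uniformly. Call $\ell$ \emph{typical} if $|M^{-1}\sum_ih_{\ell_i}-\bar h|\le g/(6H)$. Since $h_\ell$ has variance at most $1/16$, Chebyshev's inequality shows that $\ell$ is atypical with probability at most $0.0225$. For typical $\ell$, leaving is worth at least $\kappa(H\bar h-g/6)$ when $\theta=0$, and at most $\kappa(H\bar h-5g/6)$ when $\theta=1$. Therefore, for typical $\ell$,
\begin{equation}\label{eq:wrong}
\text{staying in }\cE_0,\text{ or leaving in }\cE_1,\text{ gives }\gap(\hat\pi,s_0;r)\ge\Delta .
\end{equation}
Let $\alpha_0$ and $\alpha_1$ be the probabilities of these two wrong decisions, taken over $(\ell,\xi)$, the data and the method's random seed.

\emph{Step 3: the score of staying.} Let $\mathcal{G}$ be the event that, on the data from $\cE_0(\ell,\xi)$,
\begin{equation}\label{eq:stay}
|J(\pi,r)-Hr(s_0,a_0)|\le\Delta/2
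\end{equation}
for all rewards $r$ in $[0,1]$ and all $\pi$ with $\pi(s_0)=a_0$. For a faithful method $\mathcal{G}$ always holds, and we put $\alpha_2=0$.

For a Markov method, let $\nu=\Delta/(2H^3)\le1$. Add to the family a test instance with the kernel of $\cE_0(\ell,\xi)$ and the following reward: $r(s_0,a_0)=(1+\nu)/H$, $r(s_0,a)=1$ for $a\ne a_0$, and $r=0$ elsewhere. Leaving $s_0$ has gap $\nu\ge\Lambda/H^3$ there. Let $\alpha_2$ be the probability that the method leaves in the test instance.

The method does not see the reward when it builds $q$. So with the same data and seed, it builds the same $q$ in the test instance as in $\cE_0(\ell,\xi)$. Put $\vartheta=1-q(s_0|s_0,a_0)$. In the test instance every leaving policy scores at least $1$, and every staying policy scores at most $(1+\nu)(H-\gamma\vartheta)/H$. If the method stays, then $\gamma\vartheta\le H\nu$.

For any reward in $[0,1]$, the score $J$ of a staying policy satisfies $J=r(s_0,a_0)+\gamma(1-\vartheta)J+\gamma\vartheta J'$ with $J,J'\in[0,H]$. Hence $|J-Hr(s_0,a_0)|\le H^2\gamma\vartheta$. If the method stays in the test instance, this is at most $H^3\nu=\Delta/2$. For both kinds of method, then, $\mathbb{P}(\mathcal{G}^c)\le\alpha_2$.

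\emph{Step 4: three instances with the same data.} Only the samples at $(s_1,a_0)$ are random. Let $T$ record, for each of them, whether it left $s_1$ and, if so, for which site $i$. We can draw $T$ independently of $(\ell,\xi)$. Let $I$ be the set of sites that occur in $T$. The data are determined by $T$ and $(\sigma_i)_{i\in I}$, and $\mathbb{E}|I|\le m/H\le\tau^{-2}$.

Define $\ell'_i=\ell_i+\one\{i\in I\}$. Let $\xi^+=\xi$, and obtain $\xi^-$ from $\xi$ by flipping the sign $\xi_{i,\ell_i+1}$ for each $i\in I$. Consider
\[
\cE_0(\ell,\xi),\qquad \cE_1(\ell',\xi^+),\qquad \cE_1(\ell',\xi^-),
\]
with rewards $r^0,r^+,r^-$. All three have $\sigma_i=\ell_i+1$ for $i\in I$. With the same $T$ and the same seed, they produce the same data and hence the same score $J$. The rewards at the added levels have opposite signs in the last two instances. Therefore
\begin{equation}\label{eq:average}
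r^0=\tfrac12(r^++r^-)\ \text{ off }(s_0,a_0),\qquad Hr^0(s_0,a_0)=Hr^\pm(s_0,a_0)+2\Delta .
\end{equation}

Suppose that $\mathcal{G}$ holds and that the method stays for both $r^+$ and $r^-$. By \eqref{eq:stay}, every leaving policy $\pi$ then has $J(\pi,r^\pm)\le Hr^\pm(s_0,a_0)+\Delta/2$. Its score is convex and does not involve the entry $(s_0,a_0)$. So \eqref{eq:average} gives
\[
J(\pi,r^0)\le Hr^0(s_0,a_0)-3\Delta/2 .
\]
By \eqref{eq:stay}, every staying policy has a strictly higher score for $r^0$. The method therefore stays in $\cE_0(\ell,\xi)$.

\emph{Step 5: conclusion.} Given $(T,\ell)$, each of $\xi^+$ and $\xi^-$ is uniformly distributed. Apply Lemma \ref{lem:shift} conditionally on $T$. The total variation distance between the laws of $(T,\ell',\xi^\pm)$ and $(T,\ell,\xi)$ is at most
\[
\mathbb{E}\sqrt{12|I|}/L\le\sqrt{12}/(L\tau)<0.1 .
\]
So the method leaves in $\cE_1(\ell',\xi^\pm)$ with probability at most $\alpha_1+0.1$ for each sign. Step 4 now gives
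\[
\alpha_0+2(\alpha_1+0.1)+\alpha_2\ge1,
\]
and one of $\alpha_0,\alpha_1,\alpha_2$ is at least $1/5$. If it is $\alpha_0$ or $\alpha_1$, then by \eqref{eq:wrong} the gap is at least $\Delta\ge\Lambda$ with probability at least $1/5-0.0225>1/6$. If it is $\alpha_2$, the method is Markov, and its gap in the test instance is at least $\Lambda/H^3$ with probability at least $1/5$. These probabilities are averages over $(\ell,\xi)$, so some fixed instance attains them.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:separation}]
Take the family of Theorem \ref{thm:barrier} with $(H\epsilon)^\beta=\tau_m$. Its instances have size polynomial in $m$, so $\iota=O(\log m)$. By \eqref{eq:product}, $\Phi(\epsilon,1)\ge H\tau_m/2$, which gives (i). Also $\Phi(\epsilon,\tau_m)\le3H\tau_m^{2-\beta}/(1-\beta)$, so Theorem \ref{thm:minimax}(a) gives (ii).

For (iii), fix $\eta\in(0,1)$ and use $m'=\lceil H\iota/\eta^2\rceil$ transitions per pair. For large $m$ we have $m'\le m$ and $H\epsilon\le\eta$. By \eqref{eq:upper} with $k=k^*(\eta)$, the loss is at most
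\[
32\Phi(\epsilon,\eta)\le96H\tau_m\eta^{1-\beta}/(1-\beta).
\]
A small enough $\eta$, independent of $m$, makes this at most $c/(2\sqrt m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
Write $V_{jk}=V^{\pi_k}_{r_j}$. The condition on $m$ gives $11w_j<\gamma^jH$. We first show that, with probability at least $1-\delta$, the following hold for all $j\le k\le N$:
\begin{itemize}
\item[(A)] $\|Y_k-V^*_{r_k}\|\le w_k$ and $\|Y_k-V_{kk}\|\le w_k$;
\item[(B)] if one of $V_{jk},\hat V_{jk}$ is everywhere at least $-9w_j$, then $\|V_{jk}-\hat V_{jk}\|\le2w_j$.
\end{itemize}

Statement (A) is Lemma \ref{lem:critic} for $\rho=\gamma^{-k}r_k$, with $\iota_N$ in place of $\iota$. For (B), condition on the first batch and consider a stopping problem on $\cS$. Continuing at $s$ earns $(1+\gamma^{-j}r_j(s,\pi_k(s)))/2\le1$ and moves according to $p(\cdot|s,\pi_k(s))$. Stopping earns $0$ and moves to a new absorbing state with zero reward. Lemma \ref{lem:critic}, applied with the second batch, shows that the true and empirical optimal values satisfy $\|Z-\hat Z\|\le w_0$.

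The values of never stopping are $R=(H+\gamma^{-j}V_{jk})/2$ and $\hat R=(H+\gamma^{-j}\hat V_{jk})/2$. If $V_{jk}\ge-9w_j$, then $R>w_0$ on $\cS$. So $R$ solves the Bellman equation of the stopping problem, and $Z=R$. It follows that $\hat Z>0$ on $\cS$, so stopping is never empirically optimal and $\hat Z=\hat R$. Hence $\|R-\hat R\|\le w_0$, which is the conclusion of (B). The other case is symmetric.

We have applied Lemma \ref{lem:critic} at most $2(N+1)^2$ times, each time with at most $4|\cS||\cA|$ pairs. The total failure probability is at most $\delta$.

Let $k^\circ$ be the largest $k\le N$ with $b_k\le w_k$. It exists because $b_0=0$. By (A) and Lemma \ref{lem:residual}(b), $\Loss(\pi_{k^\circ})\le4w_{k^\circ}$. For $j\le k^\circ$ we have $b_j\le w_{k^\circ}\le w_j$, so the same lemma gives
\[
V_{jk^\circ}\ge V^*_{r_j}-6w_j\ge-6w_j .
\]
By (B) and (A), $\hat V_{jk^\circ}\ge V^*_{r_j}-8w_j\ge Y_j-9w_j$. Thus $k^\circ$ is accepted, and $\hat k\ge k^\circ$.

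Now take $j=k^\circ$ and $k=\hat k$ in \eqref{eq:accept}. Since $Y_j\ge0$, statement (B) applies and gives $V_{j\hat k}\ge Y_j-11w_j\ge V^*_{r_j}-12w_j$. By Lemma \ref{lem:residual}(b), $\Loss(\pi_{\hat k})\le14w_{k^\circ}$.

For $k\le k^\circ$ we have $w_k\ge w_{k^\circ}$. For $k^\circ<k\le N$ we have $b_k\ge b_{k^\circ+1}>\gamma w_{k^\circ}\ge w_{k^\circ}/2$. Hence $w_{k^\circ}\le2\min_{k\le N}(b_k+w_k)$, which proves the first claim. For the second, take $k=\min\{N,k^*(\tau_m)\}$ and use Lemma \ref{lem:residual}(c).
\end{proof}

\section{Derivation}\label{app:derivation}

We verify \eqref{eq:Phi} and \eqref{eq:product}. The quantity $H\epsilon\lambda_k+\gamma^kH\tau$ is the series in \eqref{eq:Phi} with the first argument of the minimum used for $t<k$ and the second for $t\ge k$. Since $HK^t\epsilon$ increases with $t$, the choice $k=k^*(\tau)$ picks the smaller argument in every term. This proves \eqref{eq:Phi}.

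Now let $\gamma K>1$ and $H\epsilon\le\tau$. Then $k^*=\lceil\log_K(\tau/(H\epsilon))\rceil$ and $\gamma=K^{-\beta}$, so
\[
\tfrac12(H\epsilon/\tau)^\beta\le\gamma^{k^*}\le(H\epsilon/\tau)^\beta .
\]
Since $\Phi\ge\gamma^{k^*}H\tau$, the lower bound in \eqref{eq:product} follows. For $t<k^*$ we have $HK^t\epsilon\le\tau K^{t-k^*+1}$, and hence
\[
H\epsilon\lambda_{k^*}\le\frac{\tau\gamma^{k^*-1}}{1-(\gamma K)^{-1}} .
\]
Finally, $(\gamma K)^{-1}=\gamma^{1/\beta-1}\le\gamma^{1-\beta}\le1-(1-\beta)/H$, where the last step uses concavity. Therefore $H\epsilon\lambda_{k^*}\le2\gamma^{k^*}H\tau/(1-\beta)$. Adding $\gamma^{k^*}H\tau$ gives the upper bound in \eqref{eq:product}.

\end{document}
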